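# Averaging Over Bayesian Networks is Tractable up to One Expected Parent

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
A Bayesian scoring metric defines a posterior distribution over network structures, and Bayesian prediction is an average over that distribution. Chickering (1996) shows that searching for a probable structure, which is easy when nodes have one parent, is NP-complete when they may have two. In this paper, we locate the corresponding boundary for averaging. Let each node choose parents according to its own scores, ignoring cycles. If every node expects at most one parent, or more generally if the matrix of edge probabilities has spectral radius at most one, then we can sample exactly from the posterior and approximate its normalizing constant in expected polynomial time, however many parents are allowed. If nodes may expect $1+\epsilon$ parents, both tasks are NP-hard, even for the BDe metric and a single case. Finally, consider the uninformative BDeu metric on $n$ binary variables, with prior odds $n^{-\gamma}$ per edge and $\gamma>2$. We show that averaging over two-parent structures becomes NP-hard at $(2\gamma-2)\log_2 n$ cases, and search at $2\gamma\log_2 n$ cases.

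## 1 Introduction

Bayesian methods for learning a network begin with a database $D$ of cases over a set $U$ of $n$ variables, and assign a score to each network structure $B_S$. The score is a *relative* posterior probability. To learn how probable a structure or an edge actually is, or to predict the next case, we must average over all structures. Searching for one structure with a high score is a substitute for this average.

We use $\Pi_x$ to denote the parents of node $x$. Under the metric of Cooper and Herskovits (1992), and its likelihood-equivalent version, the BDe metric of Heckerman et al. (1995), a structure prior that factors over nodes gives a posterior of the form

$$p(B_S\mid D)=\frac1Z\prod_{x\in U}w_x(\Pi_x) \tag{1}$$

where $Z$ is the sum of the products over all acyclic structures. We scale the *weights* so that $w_x(\emptyset)=1$. We study the following problem.

**K-AVERAGE**
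INSTANCE: Set of variables $U$, and a nonnegative rational weight $w_x(\Pi)$ for each $x\in U$ and each $\Pi\subseteq U\setminus\{x\}$ with $|\Pi|\le K$, where $w_x(\emptyset)=1$.
TASK: (a) Draw a structure from the distribution in Equation 1. (b) Estimate $Z$.

We call a class of instances *tractable* if (a) can be done exactly, and (b) can be done to relative error $\epsilon$ with probability $3/4$, in expected time polynomial in the input length and $1/\epsilon$. We call it *NP-hard* if, unless NP = RP, no randomized polynomial-time algorithm can do (a) to total variation distance $1/4$, or (b) to a factor of two with probability $3/4$.

Chickering (1996) proves that the search problem, K-LEARN, is NP-complete for every $K\ge2$, using the BDe metric, an informative prior, and one case. Computing $Z$ exactly is #P-hard (Harviainen and Koivisto, 2023), and general exact methods take exponential time (Koivisto and Sood, 2004; Tian and He, 2009; Talvitie et al., 2019). In practice Markov chains are used (Friedman and Koller, 2003). Zhou and Chang (2023) prove rapid mixing under assumptions that concentrate the posterior on one equivalence class.

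Two classical restrictions make averaging easy for arbitrary data: a known ordering of the variables (Buntine, 1991), and one parent per node, where the matrix-tree theorem applies (Meilă and Jaakkola, 2006). Later polynomial algorithms also restrict the graph (Harviainen and Koivisto, 2023; Bhattacharyya et al., 2024), or require symmetric weights (Talvitie et al., 2019).

We show that the two classical cases are instances of one condition on the weights. Define the *local posterior* of $x$, and the matrix $M$, by

$$\mu_x(\Pi)=\frac{w_x(\Pi)}{\sum_{\Pi'}w_x(\Pi')},\qquad M(x,y)=\sum_{\Pi\ni y}\mu_x(\Pi)$$

The posterior is the product of the local posteriors, conditioned on acyclicity. Let $R$ be the spectral radius of $M$. Row $x$ of $M$ sums to the expected number of parents of $x$, and this number is at most one exactly when

$$\sum_{|\Pi|\ge2}(|\Pi|-1)\,w_x(\Pi)\le1 \tag{2}$$

Thus $R\le1$ if Equation 2 holds for all $x$, whatever the weights of single parents. A known ordering gives $R=0$. A prior that strongly favors one network is also covered. If $M\le A+\delta$ entrywise, where $A$ is the parent matrix of an acyclic graph with fewer than $1/\delta$ directed paths (counting those of length zero), then $h=(I-A)^{-1}\mathbf 1$ satisfies $Mh<h$, so $R<1$.

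In Section 2, we show that K-AVERAGE is tractable whenever $R\le1$. In Section 3, we show that the constant one cannot be increased. In Section 4, we find how many cases it takes for averaging and search to become hard when the prior is uninformative. These are worst-case thresholds. Large databases will often have $R>1$, and we make no claim about any particular such database.

Our sampler extends the cycle-popping algorithm of Wilson (1996). The idea of discarding only what a failed test has revealed comes from the randomness recycler of Fill and Huber (2000) and the partial rejection sampling of Guo et al. (2019). The threshold resembles the one found by Weitz (2006) and Sly (2010) for counting independent sets.

## 2 K-AVERAGE is Tractable when $R\le1$

In Section 2.1, we describe the sampler and state three lemmas about it. In Section 2.2, we use them to prove tractability. The bound $K$ plays no role: the results hold for any explicit list of weighted parent sets.

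### 2.1 The Sampling Procedure

A *configuration* on $W\subseteq U$ assigns a parent set $\Pi_x$ to each $x\in W$. Its graph has node set $W$, and an edge from $y$ to $x$ whenever $y\in\Pi_x\cap W$. Parents outside $W$ are recorded but ignored. We count every node among its own ancestors. A directed cycle is *thin* if each of its nodes has exactly one parent in $W$.

We use $\nu_W$ to denote the product of the $\mu_x$ for $x\in W$, conditioned on the graph being acyclic. Thus $\nu_U$ is the posterior. To *redraw* $x$ is to discard $\Pi_x$ and draw a new set from $\mu_x$.

**REPAIR($W$)**
1. While there is a thin cycle, redraw all nodes that lie on thin cycles.
2. If the graph is acyclic, stop. Otherwise redraw all ancestors of nodes that lie on cycles, and return to step 1.

The sampler takes an ordering $x_1,\ldots,x_n$ of the variables and works in stages. In stage $j$ it draws a parent set for $x_j$ and runs REPAIR($\{x_1,\ldots,x_j\}$). The ordering affects only the running time.

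A *pattern* is a cycle together with the parent sets of its nodes. A distribution over configurations on $W$ is *admissible* if it is the product of the $\mu_x$ conditioned on the absence of some family of patterns.

We postpone the proofs of the following lemmas to Section 2.3.

**Lemma 1** *Started from an admissible distribution, REPAIR($W$) makes finitely many draws in expectation, and its output has distribution $\nu_W$.*

A configuration from $\nu_{W\setminus\{v\}}$ together with a fresh draw for $v$ has an admissible distribution. By induction, the sampler is therefore exact.

**Lemma 2** *Consider the stage that adds node $v$ and runs REPAIR($W$). Suppose that the restriction $M_W$ of $M$ to $W$ has spectral radius less than one, and let $G=(I-M_W)^{-1}$. Then the expected number of draws for $x$ in this stage is at most $G(v,x)$.*

Step 1 can take exponentially many draws, even when $K=1$. We do not have to perform them.

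**Lemma 3** *Given any configuration, we can sample the configuration at which step 1 ends in expected polynomial time.*

### 2.2 Proof of Tractability

Every possible cycle lies within one strongly connected component of the graph of nonzero entries of $M$. We can therefore sample the components separately, ignoring parents in other components. In the next two theorems we assume that this has been done, so that there is one component. The Perron–Frobenius theorem then gives a positive vector $h$ with $Mh=Rh$.

**Theorem 4** *If $R<1$ and the nodes are ordered by decreasing $h_x$, then the sampler draws at most $n/(1-R)$ parent sets in expectation.*

**Proof:** In the stage that adds $v$, we have $h_x\ge h_v$ for all $x\in W$, and $M_Wh\le Rh$ on $W$. By Lemma 2, the expected number of draws in this stage is at most

$$\sum_{x\in W}G(v,x)\le\frac1{h_v}\sum_{k\ge0}(M_W^kh)_v\le\frac1{1-R}\qquad\square$$

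**Theorem 5** *If $R\le1$, we can sample exactly from the posterior in expected polynomial time.*

**Proof:** The system $h\ge\mathbf 1$, $Mh\le h$ is feasible, so linear programming gives a rational solution $h$. Order the nodes by decreasing $h_x$, and write $h(\Pi)=\sum_{y\in\Pi}h_y$.

Call $\Pi$ *light* for $x$ if $h(\Pi)\le h_x$. Multiply the weight of every light set by $1+1/n$, and use primes for the quantities defined by the new weights. It suffices to sample from the new posterior. We then accept a structure having $k$ light sets with probability $(1+1/n)^{-k}\ge1/e$, and otherwise start again.

Run the sampler with the new weights, using Lemma 3 for step 1. It remains to bound the number of times that step 2 is executed.

Consider the stage that adds $v$ and runs REPAIR($W$). Fix $x\in W$, and for its random parent set $\Pi$ let

$$Y=\frac{h(\Pi)}{h_x},\qquad Y_W=\frac{h(\Pi\cap W)}{h_x}$$

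Let $C$ be the factor by which the total weight at $x$ has increased. Because $E[Y]\le1$,

$$E'[1-Y]=\frac{E[1-Y]+\frac1nE[(1-Y)^+]}{C}\ge\frac{E'[(1-Y)^+]}{n+1}$$

Let $\ell_x>0$ be the probability under $\mu'_x$ that $\Pi\cap W=\emptyset$. The variable $(1-Y)^++(Y-Y_W)$ is nonnegative, and is at least one on this event. Hence

$$E'[1-Y_W]=E'[1-Y]+E'[Y-Y_W]\ge\frac{\ell_x}{n+1}$$

Because $h_x\ge h_v$ on $W$, we obtain

$$(I-M'_W)\,h\ge\frac{h_v}{n+1}\,\ell \tag{3}$$

The right side is positive, so $M'_W$ has spectral radius less than one. Applying the nonnegative matrix $G=(I-M'_W)^{-1}$ to Equation 3 gives $(G\ell)_v\le n+1$.

Now let $e_x=E'[(|\Pi\cap W|-1)^+]$. Then $(I-M'_W)\mathbf 1=\ell-e$, so

$$(Ge)_v=(G\ell)_v-1\le n$$

A draw for $x$ has two or more parents in $W$ with probability at most $e_x$. By Lemma 2, the stage makes at most $n$ such draws in expectation. It also begins with at most $n$ such sets. Whenever step 2 redraws, the graph has a cycle that is not thin, so at least one such set is discarded. Consequently step 2 is executed at most $2n+1$ times per stage in expectation. □

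The passage from sampling to counting is standard (Jerrum et al., 1986). We need only check that it stays within the class $R\le1$.

**Theorem 6** *The instances of K-AVERAGE with $R\le1$ are tractable.*

**Proof:** For $t\le1$, let $Z(t)$ be the value of $Z$ when all weights of nonempty sets are multiplied by $t$. This change does not increase any entry of $M$, so Theorem 5 applies.

Let $t_i=(1+1/n)^{-i}$. Let $L$ be the first index with $t_L\sum_x\sum_{\Pi\ne\emptyset}w_x(\Pi)\le\epsilon/4$. Then $L$ is polynomially bounded, and $1\le Z(t_L)\le e^{\epsilon/4}$.

The ratio $Z(t_{i+1})/Z(t_i)$ is the expectation of $(1+1/n)^{-k}$ under the posterior for $t_i$, where $k$ is the number of nodes with parents. This variable lies in $[1/e,1]$. By Chebyshev's inequality, $O(L/\epsilon^2)$ samples for each $i$ determine the product of the ratios to relative error $\epsilon/4$ with probability $3/4$. The reciprocal of this product estimates $Z$. □

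### 2.3 Proof of Lemmas

**Proof of Lemma 1:** Every redrawn set contains a cycle. Thus REPAIR stops within $n$ redraws if all of them produce only empty parent sets. This event has a positive probability bounded below independently of the configuration, so the expected number of draws is finite.

We claim that, conditional on the history of redrawn nodes and discarded parent sets, the current distribution is admissible. Suppose that it is, and condition further on the next redrawn set being $S$, with discarded parent sets $\sigma$.

The set $S$ contains all parents in $W$ of its members. Therefore every cycle lies inside $S$ or is disjoint from $S$. Given $\sigma$, the set $S$ is the one selected exactly when there is no thin cycle outside $S$ (if $\sigma$ has a thin cycle), or no cycle at all outside $S$ (if it does not). The configuration outside $S$ is thus distributed as the product conditioned on the absence of certain patterns outside $S$. After $S$ is redrawn, the distribution is again admissible.

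Acyclic configurations contain no patterns, so conditioning an admissible distribution on acyclicity gives $\nu_W$. The output therefore has distribution $\nu_W$ after every history that ends in stopping. □

**Proof of Lemma 2:** For the analysis, we extend the stage to a round trip.

(i) Start from $\nu_{W\setminus\{v\}}$, draw $\Pi_v$, and run REPAIR($W$). This is the stage itself.

(ii) Let $S$ be the set of ancestors of $v$. Discard the parent sets of $S$, draw new ones for $S\setminus\{v\}$, and run REPAIR($W\setminus\{v\}$).

Part (i) ends in $\nu_W$. Because $S$ is closed under parents, the configuration outside $S$ has distribution $\nu_{W\setminus S}$ given $S$ and its parent sets. The second call to REPAIR therefore starts from an admissible distribution. By Lemma 1, the round trip ends in the distribution in which it began.

Let $d_y<\infty$ be the expected number of draws for $y$ during the round trip. This is also the expected number of times that the parent set of $y$ is discarded.

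Whenever the parent set of $y$ is discarded, that of some child of $y$ is discarded at the same moment. The only exception is the discarding of $\Pi_v$ in part (ii). Hence $d_y$ is at most the expected number of discarded sets that contain $y$, plus one if $y=v$.

The number of discarded sets that contain $y$ equals the number of such sets drawn, plus the number present at the start, minus the number present at the end. The last two terms have the same expectation. Each draw for $x$ contains $y$ with probability $M(x,y)$, independently of the decision to make it. Writing $\mathbf 1_v$ for the row vector that indicates $v$, we conclude that

$$d\le\mathbf 1_v+d\,M_W$$

Iterating this inequality gives $d\le\mathbf 1_vG$. □

**Proof of Lemma 3:** Give each node of $W$ an infinite stack. The top entry, which we call *old*, is its current parent set. The other entries are independent draws. An entry with exactly one parent in $W$ points to that parent, and every other entry points to an additional root. Step 1 pops the cycles formed by the top entries.

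Wilson (1996) proves that the final top entries do not depend on the order in which cycles are popped, and that they can be found as follows. Initially only the root is *settled*. Start a walk at an unsettled node $z_0$. At each visit to a node, read and follow its next unread entry, until a settled node is reached. The entry last read at $z_0$ is final. If it points to an unsettled node $z_1$, then the entry last read at $z_1$ is final, and so on. Settle these nodes and repeat.

It suffices to sample, for one walk, the old entries that it reads and the entries that become final.

First sample the sequence $y_1,\ldots,y_k$ of nodes whose old entries are read. Between these moments the walk is a Markov chain with known transition probabilities. The next $y_j$, or the end of the walk, thus has a hitting distribution that we obtain by solving a linear system.

Now consider the Markov chain on pairs $(x,j)$, where $x$ is the position of the walk and $j$ is the number of old entries read. Label its transitions by the entries read. The chain *fails* if it reads an old entry out of sequence or ends with $j<k$, and *succeeds* if it ends with $j=k$. Given $y_1,\ldots,y_k$, the walk is this chain conditioned on success.

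Suppose that we have sampled the last exits from $z_0,\ldots,z_{i-1}$ and have arrived at a state $s$ with position $z_i$. The rest of the trajectory is the chain started at $s$, conditioned on succeeding without visiting $z_0,\ldots,z_{i-1}$. The probability that its last exit from $z_i$ is a given labeled transition from $s'$ to $s''$ is proportional to the product of three numbers:

- the expected number of visits to $s'$, starting from $s$, before any visit to $z_0,\ldots,z_{i-1}$;
- the probability of the transition;
- the probability of succeeding from $s''$ without visiting $z_0,\ldots,z_i$.

The first and third numbers solve rational linear systems with $O(n^2)$ unknowns, whose coefficients are the original transition probabilities. We can therefore sample the successive last exits in expected polynomial time. □

## 3 K-AVERAGE is NP-Hard Beyond One Expected Parent

In this section, we show that Theorem 6 is sharp. We use the setting of Chickering (1996): binary variables, the BDe metric, equal prior probabilities for all structures with at most two parents per node, and a single case in which every variable equals one. If $p$ is the prior joint distribution of the variables, then the weights in this setting are

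$$w_x(\Pi)=\frac{p(x=1\mid\Pi=1,\ldots,1)}{p(x=1)} \tag{4}$$

As in earlier reductions for counting (Dyer et al., 2002; Sly, 2010), we replace each vertex of a graph by a large gadget.

### 3.1 Reduction from INDEPENDENT SET to 2-AVERAGE

Fix a rational $\epsilon\in(0,1]$, and let $\lambda=1+\epsilon$ and $q=1/\lambda$. Let $H$ be a graph with $s$ vertices, none isolated, and let $\alpha$ be the size of its largest independent set.

Choose an even $b=O(s)$ with $q^b\le2^{-s-8}$, and let $d=\lceil\log_2 sb\rceil$. Let $\theta=\lambda/(1+\lambda)>1/2$, and choose $L=O(\log s)$ so that

$$\zeta=2^{d+1}(2\theta)^{-(L-d-1)}\le\frac{q}{4s^2b^2} \tag{5}$$

For each vertex of $H$, create $b$ complete binary trees with $L$ levels. Their nodes are the $n$ variables of $U$. The *targets* of a tree are the roots of all trees that belong to neighboring vertices. Group the targets into pairs.

Each variable $x$ has one *designated pair* $\Pi_x^*$. For an internal node, it consists of the two nodes immediately below $x$. For a leaf, it is a pair of targets. We assign these so that every subtree with $2^d$ leaves uses every pair of targets. No designated pair consists of a node $x$ and a member of $\Pi^*_x$.

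Let $\eta=\epsilon/(100n^3)$, and define $F$ on sets of at most three variables:

- $F=1$ on sets of size zero or one;
- $F=\eta^2$ on designated pairs, and $F=\eta$ on other pairs;
- $F=\lambda\eta^2$ on the triples $\{x\}\cup\Pi_x^*$, and $F=\eta^3$ on other triples.

Let $\rho=\eta^3/(3n)$. Under the prior distribution $p$, the set of variables equal to one is $T$, where $|T|\le3$, with probability

$$\sum_{T'\supseteq T,\ |T'|\le3}(-1)^{|T'\setminus T|}\rho^{|T'|}F(T')\ \ge\ \rho^{|T|}\Big(\eta^3-\sum_{j\ge1}(n\rho)^j\Big)>0$$

By Möbius inversion, these probabilities sum to one, and all variables in $T$ equal one with probability $\rho^{|T|}F(T)$. A prior network with one hidden node having $O(n^3)$ states encodes $p$. The reduction is therefore polynomial.

Equation 4 now gives $w_x(\Pi)=F(\Pi\cup\{x\})/F(\Pi)$. Thus $w_x(\Pi_x^*)=\lambda$, and every other nonempty set has weight at most $2\eta$. Each node expects at most $2\theta+4\eta n^2\le1+\epsilon$ parents.

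### 3.2 Proof of NP-Hardness

Consider the experiment in which each node independently takes its designated pair with probability $\theta$, and otherwise takes no parents. A tree *reaches* a target if there is a directed path from the target through that tree to its root. The tree is *dead* if it reaches no target, and *full* if it reaches all of them.

**Lemma 7** *A tree is dead with probability at least $q-\zeta$. It fails to be full with probability at most $q+2sb\zeta$.*

**Proof:** The function $\phi(y)=\theta(2y-y^2)$ is increasing on $[0,1]$, and has the fixed point $y^*=1-q$. For $0<y\le1$,

$$\frac{y^*-\phi(y)}{\phi(y)}=\frac{y^*-y}{y}\cdot\frac{1-\theta y}{2\theta-\theta y}$$

The last factor lies between $0$ and $1/(2\theta)$. Hence the iterates satisfy $|\phi^j(y)-y^*|\le(2\theta)^{-j}/y$.

A tree reaches some target with probability $\phi^L(1)$, which lies in $[y^*,y^*+\zeta]$. A subtree with $d+1$ levels reaches a given target with probability at least $2^{-d-1}$. The whole tree therefore does so with probability at least $\phi^{L-d-1}(2^{-d-1})\ge y^*-\zeta$. Thus each of the at most $sb$ targets is missed by a tree that is not dead with probability at most $2\zeta$. □

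**Theorem 8** *For every $\epsilon>0$, 2-AVERAGE is NP-hard on instances in which every node expects at most $1+\epsilon$ parents, and hence $R\le1+\epsilon$. This holds for the BDe metric with one case, a uniform structure prior, and no weight greater than $1+\epsilon$.*

**Proof:** Let $P$ be the probability that the experiment gives an acyclic graph. Structures that use only designated pairs and empty sets have total weight $Z_0=(1+\lambda)^nP$. Replacing any other parent set by the empty set preserves acyclicity, so

$$Z_0\le Z\le(1+2\eta n^2)^nZ_0\le1.03\,Z_0$$

In particular, the posterior is within total variation distance $0.03$ of the experiment conditioned on acyclicity.

Any cycle passes through trees of two adjacent vertices, and neither tree is dead. The graph is therefore acyclic if all trees outside a fixed maximum independent set are dead.

Conversely, let $J$ be the set of vertices that have a full tree. Full trees at adjacent vertices form a cycle, so $J$ is independent whenever the graph is acyclic. By Lemma 7 and Equation 5, any particular value of $J$ has probability at most $2q^{b(s-|J|)}$. The same two facts bound the probability of the dead trees from below, and we obtain

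$$\tfrac12\,q^{b(s-\alpha)}\le P\le2^{s+1}q^{b(s-\alpha)}$$

The intervals for different values of $\alpha$ are separated by a factor of at least $64$. An estimate of $Z$ within a factor of two thus determines $\alpha$.

Moreover, given acyclicity, $|J|<\alpha$ has probability at most $2^{s+2}q^b\le1/64$. An approximate posterior sample therefore yields a maximum independent set with probability greater than $2/3$. □

## 4 The Number of Cases at Which Learning Becomes NP-Hard

In Section 3, as in Chickering (1996), the hard instance is encoded in the prior. In this section, the prior treats all variables alike, so any difficulty must come from the data.

The variables are binary. We use the BDeu metric, which is the BDe metric with a uniform prior joint distribution, and we fix a rational equivalent sample size. A structure with $j$ edges and at most $K$ parents per node has prior probability proportional to $\lceil n^\gamma\rceil^{-j}$, where $\gamma>2$ is rational. Equivalent structures have equal prior probabilities. The database has $m=\lceil c\log_2n\rceil$ cases, for a fixed rational $c>0$.

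**Theorem 9** *In this setting:*

1. *If $c<2\gamma-2$, then K-AVERAGE is tractable for every fixed $K$. If $c>2\gamma-2$, then 2-AVERAGE is NP-hard.*
2. *If $c<2\gamma$, then a most probable structure can be found in polynomial time for every fixed $K$. If $c>2\gamma$ and $K=2$, then finding one is NP-hard under randomized reductions.*

Between the two thresholds, the most probable structure is easy to find, but its posterior probability is hard to estimate within a factor of two.

### 4.1 Reduction from CUBIC INDEPENDENT SET

There is a constant $\delta>0$ such that it is NP-hard to estimate the size $\alpha$ of the largest independent set of a 3-regular graph within a factor of $1+\delta$ (Chlebík and Chlebíková, 2006). Such a graph with $s$ vertices has $\alpha\ge s/4$. It is therefore NP-hard to estimate $\alpha$ with an additive error that is a sufficiently small multiple of $s$.

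We postpone the proof of the following lemma to Section 4.3.

**Lemma 10** *Given a 3-regular graph with $s$ vertices, we can construct in polynomial time $T=20s$ distinct nonzero vectors over $GF(2)$ with the following property. Over all orderings of these vectors, the largest number that are the sum of two earlier vectors is $\tau=15s+\alpha$.*

We call these vectors *types*. For each type, create $b=T^a$ variables, where $a$ is a large constant, so that $n=Tb$. Variables of the same type are *twins*. To generate a case, choose a uniformly random linear function into $GF(2)$, and give each variable the value of this function at its type.

Under this distribution, the mutual information between $x$ and $\Pi$ is one bit if the type of $x$ is spanned by the types in $\Pi$, and zero otherwise.

Fix a small $\zeta>0$ with $2\zeta<\gamma-2$. Choose $a$ so large that $T^2\le n^\zeta$, and so that with probability $1-o(1)$ all empirical mutual informations with $|\Pi|\le2$ are within $\zeta/(2c)$ of their true values. Such a constant exists by Hoeffding's inequality, because only $O(T^3)$ frequencies are involved and $m\ge ca\log_2T$.

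### 4.2 Proof of Theorem 9

Let $\hat I(x;\Pi)\le1$ denote empirical mutual information in bits. By Stirling's formula, for fixed $K$ each factor of the BDeu metric is within a factor polynomial in $m$ of the corresponding maximized likelihood. Thus, uniformly over databases,

$$w_x(\Pi)=n^{c\hat I(x;\Pi)-\gamma|\Pi|+o(1)} \tag{6}$$

If $c<2\gamma-2$, the left side of Equation 2 is at most $\sum_{k=2}^Kk\,n^{c-(\gamma-1)k+o(1)}$, which tends to zero. Theorem 6 therefore applies for all large $n$.

If $c<2\gamma$, then for large $n$ every set of two or more parents has weight less than one. A best structure then has at most one parent per node, and can be found in polynomial time (Heckerman et al., 1995).

For the hardness claims, we use the database of Section 4.1 and take $n$ large. By Equation 6, a variable of type $t$ has four kinds of nonempty parent set:

(i) one twin, with a common weight $\beta_t=n^{c-\gamma\pm\zeta}$;

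(ii) two variables whose types sum to $t$, with weight $n^{c-2\gamma\pm\zeta}$;

(iii) a twin and one more variable, with weight at most $\beta_tn^{-\gamma+2\zeta}$;

(iv) any other set $\Pi$, with weight at most $n^{-\gamma|\Pi|+\zeta}$.

Call a structure *clean* if it uses no set of kind (iii) or (iv). We can clean any structure by deleting edges, reducing sets of kind (iii) to a twin and sets of kind (iv) to the empty set. Hence $Z$ exceeds the total weight of the clean structures by a factor of at most $(1+2n^{1-\gamma+2\zeta})^n=1+o(1)$.

In a clean structure, the edges between twins form a rooted forest on each type. Call its roots *heads*. Call a type *derived* if all of its heads have parents. In a topological order, the first variable of each type is a head. If we order the types by their first variables, every derived type is the sum of two earlier types. At most $\tau$ types are therefore derived.

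Suppose that $\Delta=c-2\gamma+2>0$, and let $\Lambda=n^{\Delta+\zeta}$. The choices available to a head have total weight at most $\Lambda$, and $\Lambda/\beta_t\le n^{2-\gamma+2\zeta}=o(1)$. There are $\binom{b-1}{k-1}b^{b-k}\le b^{b-1}$ rooted forests with $k$ trees on $b$ nodes. The ways of making type $t$ derived, and the ways of making it not derived, thus have total weights at most

$$\sum_{k\ge1}b^{b-1}\beta_t^{b-k}\Lambda^k\le2\Lambda(b\beta_t)^{b-1},\qquad\sum_{k\ge1}b^{b-1}\beta_t^{b-k}k\Lambda^{k-1}\le2(b\beta_t)^{b-1}$$

respectively. Let $Q=\prod_t(b\beta_t)^{b-1}$, which we can compute. Summing over the possible sets of derived types, the clean structures with at most $j\le T$ derived types have total weight at most

$$Q\,4^T\Lambda^j\le Q\,n^{\Delta j+2\zeta T} \tag{7}$$

For a lower bound, follow an optimal ordering from Lemma 10 and use one tree for each type. The head of each of the $\tau$ derived types may take any of $b^2\ge n^{2-\zeta}$ pairs. Hence

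$$Z\ge Q\,n^{\Delta\tau-2\zeta T} \tag{8}$$

By Equations 7 and 8, an estimate of $Z$ within a factor of two determines $\tau$ to within $3\zeta T/\Delta$. The same equations show that, with probability $1-o(1)$, a posterior sample is clean and has between $\tau-5\zeta T/\Delta$ and $\tau$ derived types. Either task therefore estimates $\alpha=\tau-15s$ to within $100\zeta s/\Delta$. Taking $\zeta$ small completes the proof of part 1.

Now suppose that $c>2\gamma$. A best structure is clean, because cleaning increases the weight. Every choice at a head has weight at most $n^{c-2\gamma+\zeta}<\beta_t$. A type therefore contributes at most $\beta_t^{b-1}n^{c-2\gamma+\zeta}$ if it is derived, and at most $\beta_t^{b-1}$ if it is not. Together with the structures used for Equation 8, this shows that the largest weight of a structure is

$$n^{(c-2\gamma)\tau\pm\zeta T}\prod_t\beta_t^{b-1}$$

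Taking $\zeta$ small completes the proof of part 2. □

### 4.3 Proof of Lemma 10

The construction uses gadgets that can be completed at only one element, an idea familiar from work on collapsing simplicial complexes (see Eğecioğlu and Gonzalez, 1996).

For each vertex $v$, take new basis vectors $z_v,r_{v1},r_{v2},r_{v3}$, and let $f_v=r_{v1}+r_{v2}+r_{v3}$. We call the vectors $r_{vi}$ and $f_v$ *letters*. Fix $v$, drop its subscript, and let $f',f'',f'''$ be the letters $f_u$ of its three neighbors. Consider the cyclic word

$$f,\ f',\ r_1,\ r_2,\ f'',\ r_1,\ r_3,\ f''',\ r_2,\ f',\ r_3,\ r_1,\ f'',\ r_3,\ r_2,\ f'''$$

Its sixteen letters sum to zero. Adding $z_v$ to its partial sums gives a cycle of sixteen vectors, the *wires* of $v$. The types are the $4s$ letters and the $16s$ wires.

We first show that the wires are distinct, and that two wires of $v$ differ by a letter only if they are consecutive. The six occurrences of neighbors' letters cut the cycle into six runs. The letters inside these runs are

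$$(f),\quad(r_1r_2),\quad(r_1r_3),\quad(r_2),\quad(r_3r_1),\quad(r_3r_2)$$

and the neighbors' contributions to their wires are, respectively,

$$0,\quad f',\quad f'+f'',\quad f'+f''+f''',\quad f''+f''',\quad f'''$$

These contributions are distinct, and differ by a letter only for cyclically consecutive runs.

Within a run, two nonconsecutive wires differ by the sum of two distinct $r_i$, which is neither zero nor a letter. Two wires in consecutive runs differ by a letter only if the letters of $v$ between them sum to zero. An odd number of these letters cannot sum to zero, and any two successive ones are distinct. The only sequences of four are $r_1r_2r_1r_3$ and $r_3r_1r_3r_2$, and neither sums to zero. So there are no such letters between the two wires, and they are consecutive.

Three letters cannot sum to zero, because each has an odd number of nonzero coordinates. By the $z$ coordinates, a triple of types that sums to zero must then consist of two wires of one vertex and a letter. There are therefore exactly sixteen such triples for each vertex.

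Fix an ordering of the types. For each type that is the sum of two earlier types, select one triple that shows this. Different types select different triples.

Suppose that all sixteen triples of $v$ are selected, and let $y$ be the last type that occurs in any of them. A triple of $v$ that contains $y$ can be selected only by $y$, so $y$ lies in exactly one of these triples. Each wire and each neighbor's letter lies in two, and each $r_{vi}$ lies in three. Thus $y=f_v$, and $f_v$ comes after $f_u$ for every neighbor $u$. The vertices with sixteen selected triples therefore form an independent set, and at most $15s+\alpha$ triples are selected.

To attain this number, let $J$ be a maximum independent set. First list all letters except the $f_v$ with $v\in J$. Next, for each $v\in J$, list its wires in cyclic order, starting just after the letter $f_v$, and then list $f_v$. Finally, list the wires of each remaining vertex in cyclic order. Each vertex in $J$ contributes sixteen sums of earlier types, and each other vertex contributes fifteen. □
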